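# SMALL JUMPS IN LATENT VOLATILITY AGAINST DIFFUSIONS OF UNKNOWN SMOOTHNESS: THE MISSING FOURTH MOMENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

High-order infinitesimal moments of estimated spot variance, the fourth in particular, are the usual nonparametric evidence for jumps in volatility. We ask which of them a continuous volatility process can imitate. Prices are observed without noise at mesh $\delta\to0$, over a span $T$ that is fixed or grows polynomially in $1/\delta$. For jumps in log variance no larger than $\delta^{1/4}$, with infinitesimal moments $\theta_j$, set $R_j=\sqrt T|\theta_j|\delta^{-(j-1)/4}$. We obtain two detection boundaries, each sharp up to a power of $\log(1/\delta)$. Against diffusions that are Lipschitz on the scale $\sqrt T$, the boundary is $R_3+R_4\approx1$. Against one-factor diffusions with no smoothness bound, whose diffusion function is controlled only in local averages, it is $R_3+R_5+R_6\approx1$. The fourth moment can thus be imitated, while the sixth cannot. Our tests use passage times of estimated variance and allow for nonlinear leverage, return jumps, and state-dependent intensities. Their power is established when the coefficients are Lipschitz on the scale $\sqrt T$, the drift is $O(T^{-1/2})$, and jumps generate at most one fifth of the variance of log variance. The lower bounds are proved in a submodel with constant coefficients and no leverage.

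**Keywords:** Spot variance, stochastic volatility, jumps in volatility, infinitesimal moments, passage times, minimax testing.

## 1 Introduction

Whether volatility jumps, or merely diffuses in a nonlinear way, matters for hedging, option valuation, and the measurement of tail risk. Parametric studies have relied on both explanations (Eraker et al., 2003, and Jones, 2003). Bandi and Renò (2008) let the data choose between them. They estimate spot variance from intra-daily prices and apply to it the infinitesimal moment estimators of Bandi and Nguyen (2003) and Johannes (2004). Moments of order three and above vanish for a diffusion, and are therefore attributed to jumps. In both of their specifications the jump intensity is read from the fourth moment.

Their limit theory holds the model fixed, so every jump eventually exceeds the error in the spot variance estimates. At a given mesh $\delta$ that error is of order $\delta^{1/4}$, and smaller jumps can be seen only in the aggregate. The diffusion function is also hidden below this scale. We study what prices can reveal about such jumps when the diffusion function is unknown.

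Write $X_t=\log\sigma_t^2$, normalize $X_0=0$, and consider the system

$$d\log p_t=\mu(X_t)dt+e^{X_t/2}dW_t^r+dJ_t^r,\tag{1}$$

$$dX_t=m(X_t)dt+\Lambda(X_t)dW_t^\sigma+d\widetilde J_t^\sigma.\tag{2}$$

The Brownian motions have correlation $\rho(X_t)$. Return jumps have intensity $\lambda^r(X_{t-})$ and sizes whose law may depend on $X_{t-}$. The process $\widetilde J^\sigma$ is a compensated sum of jumps with intensity $\lambda(X_{t-})$ and i.i.d. sizes $\xi$.

We make three contributions, under the assumptions of Section 2.

First, we give two restrictions on the passage times of a diffusion that require no smoothness. Upward and downward Laplace exponents differ by a constant, and their sum has a convexity property, both up to bounded errors. Small jumps violate the first restriction through their third and fifth moments, and the second through their sixth.

Second, we show that these exponents can be estimated from prices with a total error that is only polylogarithmic, although the spot variance errors are larger than the jumps. This yields a test whose size vanishes uniformly over the null.

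Third, we show that the test is optimal up to logarithms. For jump models with constant coefficients and no leverage, we construct diffusions that match the fourth moment and cannot be distinguished from them below the boundary. As an example, fix the span and let Gaussian jumps generate a fixed, small share of the variance of log variance. They can be separated from Lipschitz diffusions down to size $\delta^{3/8}$, but from the larger null only down to size $\delta^{5/16}$. Exponential jumps can be separated from either down to size $\delta^{1/2}$.

Two strands of work are closest to ours. Aït-Sahalia (2002) uses total positivity to decide whether a discretely *observed* Markov process is a diffusion. Bibinger et al. (2017) obtain the minimax boundary for an *individual* jump in latent volatility under a Hölder bound on its path, and Bibinger and Madensoy (2019) add microstructure noise. Our jumps lie below that boundary. Reiß (2013) and Corradi et al. (2018) test for jumps in the observed process, and Chong and Todorov (2023) use options to test for infinite-variation jumps in volatility. Comte et al. (2010) and Kanaya and Kristensen (2016) estimate the coefficients of a latent diffusion under smoothness conditions. We know of no earlier detection boundary for jumps below the spot variance error against an unknown diffusion.

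Several of our tools are classical. The inequality behind Theorem 1 is the bound on a transmission coefficient, familiar from the spectral theory of strings (Dym and McKean, 1976). Our stopping rule follows an idea of Lai and Siegmund (1983). The lower bound combines Lindeberg's replacement method, moment matching (Lepski et al., 1999), and Stone's (1963) representation of birth-and-death processes as limits of diffusions.

## 2 The hypotheses

We observe $\log p_{l\delta}$ for $l\delta\le T$. Throughout, $\delta\to0$ and $1\le T\le\delta^{-p}$. The constants $p>0$ and $K\ge3$ are fixed, while the model may change with $\delta$. Set

$$\epsilon=\delta^{1/4},\qquad L=\lceil\log(1/\delta)\rceil.$$

Positive constants $c$ and $C$ depend only on $K$ and $p$, and $\delta$ is taken sufficiently small. We write $\mathbf P_x$ for the law of the system started at $X_0=x$, and $\mathcal L$ for the generator of $X$.

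**Assumption 1.** *In every model, $|\mu(x)|\le Ke^{x/2}$, $|\rho(x)|\le1$, and $\lambda^r(x)\le K$.*

**Assumption 2 (The class $\mathcal D$).** *We have $\lambda=0$, the functions $m$ and $\Lambda>0$ are continuous, and, for all $x$,*

$$|m(x)|\le K\Lambda^2(x),\qquad \frac1K\le\frac1\epsilon\int_x^{x+\epsilon}\frac{du}{\Lambda^2(u)}\le K.$$

**Assumption 3 (The class $\mathcal J$).** *The function $m$ is continuous, $\Lambda>0$ and $\lambda$ are continuously differentiable, $\sup\lambda\le K\inf\lambda$, and*

$$\frac1K\le\Lambda^2\le K,\quad |m|\le\frac{K\Lambda^2}{\sqrt T},\quad|\Lambda'|\le\frac K{\sqrt T},\quad|\lambda'|\le\frac{K\lambda}{\sqrt T},\quad\lambda\mathbf E\xi^2\le\frac{\Lambda^2}4.$$

Let $\mathcal J_\epsilon$ consist of the members of $\mathcal J$ with $|\xi|\le\epsilon$, and $\mathcal D_0$ of those with $\lambda=0$. Then $\mathcal D_0\subset\mathcal D$. The infinitesimal moments at the initial level, and their standardized versions, are

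$$\theta_j=\lambda(0)\mathbf E\xi^j,\qquad R_j=\frac{\sqrt T\,|\theta_j|}{\epsilon^{j-1}},\qquad j\ge3.$$

In $\mathcal J_\epsilon$, both $R_5$ and $R_6$ are at most $R_4$.

**Remark 1.** The class $\mathcal D$ contains every diffusion with continuous coefficients, $|m|\le1$, and $K^{-1}\le\Lambda^2\le K$. It imposes neither a modulus of continuity nor recurrence. It restricts the size of $\Lambda$ only at the scale that prices resolve.

**Remark 2.** For fixed $T$, the first four inequalities in Assumption 3 are ordinary boundedness and Lipschitz conditions. For growing $T$, they describe log variance close to a unit root, as in the null recurrent case that motivates Bandi and Renò (2008). The last inequality caps the jumps' share of the variance at one fifth. The intensity itself may be large.

## 3 Passage times

Define

$$h=\epsilon L^8,\qquad n=\Big\lfloor\frac{\sqrt T}{hL^7}\Big\rfloor,\qquad\ell=nh,\qquad z_s=\frac{\sqrt s}h\quad(s=1,2,3).$$

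In $\mathcal D$, let $\psi_z$ and $\varphi_z$ be the positive increasing and decreasing solutions of $\mathcal Lf=z^2f/2$ that equal one at zero (Itô and McKean, 1965, Section 4.6). Put

$$U(z)=\log\psi_z(\ell),\qquad D(z)=-\log\varphi_z(\ell).\tag{3}$$

Then $e^{-U(z)}$ is the Laplace transform, at $z^2/2$, of the passage time from $0$ to $\ell$. Likewise, $e^{-D(z)}$ corresponds to the passage from $\ell$ to $0$.

In $\mathcal J_\epsilon$, let $\zeta(x,z)$ be the root, with the sign of $z$, of

$$\Psi_x(\zeta):=\tfrac12\Lambda^2(x)\zeta^2+\lambda(x)\mathbf E\big[e^{\zeta\xi}-1-\zeta\xi\big]=\tfrac12z^2.$$

Set $\psi_z(x)=\exp\int_0^x\zeta(u,z)du$ and $\varphi_z(x)=\exp\int_0^x\zeta(u,-z)du$, and again define $U$ and $D$ by Eq. (3). Both definitions apply in $\mathcal D_0$. We use the one that belongs to the class under discussion.

In either class, write

$$A_s=U(z_s)-D(z_s),\qquad B_s=\frac{U(z_s)+D(z_s)}{\sqrt s},$$

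$$\Gamma=|A_2-A_1|+|A_3-A_1|+2B_2-B_1-B_3,\qquad\Gamma_0=\Gamma+B_1-B_2.$$

**Theorem 1 (Diffusions).** *Every model in $\mathcal D$ satisfies $\Gamma\le C$.*

**Proof.** *See Appendix B.*

**Theorem 2 (Small jumps).** *Every model in $\mathcal J_\epsilon$ satisfies*

$$\Gamma\ge cL^{-47}(R_3+R_5+R_6),\qquad\Gamma_0\ge cL^{-47}(R_3+R_4).$$

*When $\lambda=0$, $\Gamma=\Gamma_0=0$.*

**Proof.** *See Appendix B.*

**Intuition.** For a diffusion, $(U+D)/z$ is close to a constant plus a positive mixture of the functions $1/(z^2+t^2)$. Such a mixture is decreasing and convex in $z^2$. The fourth moment of the jumps also makes $(U+D)/z$ decrease, so it points in a direction available to diffusions. The sixth moment makes it concave.

## 4 The passage-time estimators

Group the returns in blocks of $k=\lceil\delta^{-1/2}\rceil$. Each block has length $\Delta=k\delta\in[\epsilon^2,2\epsilon^2]$. In block $i$, which ends at time $i\Delta$, discard the $L^2$ largest squared returns. Sum the others, divide by $\Delta$, and call the logarithm of the result $\widehat X_i$.

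Set $q=L^{18}$ and $y_j=jh$. For $j=0,\dots,n-1$, *cell* $j$ is the interval $[y_j-h/2,y_j+h/2)$. A *trial* for cell $j$ starts at block $i$ if $\widehat X_i$ lies in the cell and no trial for that cell started in the preceding $q-1$ blocks. We consider only trials with $(i+q)\Delta\le T$.

Fix $z=z_s$. Each trial receives two scores. The first is $a=e^{-z^2\nu\Delta/2}$, where $\nu\in\{1,\dots,q\}$ is the first lag with $\widehat X_{i+\nu}\ge y_{j+2}$, and $a=0$ if there is no such lag. The second, $b$, is defined in the same way with $y_{j+3}$. Thus $0\le b\le a\le1$.

For each cell, use successive trials until the sum of their $a$ scores first reaches $n$. Define

$$\widehat U(z)=-\sum_{j=0}^{n-1}\log\Big(\frac1n\sum_{\text{trials used in cell }j}b\Big).$$

The estimator $\widehat D(z)$ uses downward passages to $y_{j-2}$ and $y_{j-3}$. Let $\Omega$ be the event that, for all six estimates, every cell reaches its quota and every logarithm is finite. On $\Omega$, substitution gives $\widehat\Gamma$ and $\widehat\Gamma_0$.

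**Theorem 3 (The Laplace exponents).** *Uniformly over $\mathcal D$ and over $\mathcal J_\epsilon$,*

$$\big(|\widehat U(z_s)-U(z_s)|+|\widehat D(z_s)-D(z_s)|\big)\mathbf 1_\Omega=O_p(L^9),\qquad s=1,2,3.$$

*Uniformly over $\mathcal J_\epsilon$, $\mathbf P(\Omega)\to1$.*

**Proof.** *See Appendix B.*

**Remark 3 (Measurement error).** The exponents are of order $n$, a power of $1/\delta$. Estimating spot variance distorts the Laplace transform of each passage by an unknown factor. That factor depends on the target level but, up to a small error, not on the starting point. It therefore cancels between adjacent cells. No model for leverage or for the estimation error is needed.

## 5 The detection boundary

Let $\phi$ reject when $\Omega$ occurs and $\widehat\Gamma>L^{10}$. Define $\phi_0$ in the same way with $\widehat\Gamma_0$. Neither test uses $K$.

**Theorem 4 (Detection).** *Under Assumption 1:*

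*(i) The rejection probability of $\phi$ tends to zero uniformly over $\mathcal D$. It tends to one uniformly over the models in $\mathcal J_\epsilon$ with $R_3+R_5+R_6\ge L^{60}$.*

*(ii) The rejection probability of $\phi_0$ tends to zero uniformly over $\mathcal D_0$. It tends to one uniformly over the models in $\mathcal J_\epsilon$ with $R_3+R_4\ge L^{60}$.*

**Proof.** *Combine Theorems 1, 2, and 3.* ■

Call a member of $\mathcal J$ a *benchmark model* if $\Lambda=1$, $\lambda$ is constant, and $m=\mu=\rho=\lambda^r=0$. The law of its jump sizes is otherwise free. Let $d_{TV}$ denote the total variation distance between laws of the observed prices.

**Theorem 5 (Imitation).** *For every benchmark model $\mathbf P$ in $\mathcal J_\epsilon$,*

$$\inf_{\mathbf P'\in\mathcal D}d_{TV}(\mathbf P,\mathbf P')\le C(R_3+R_5+R_6),\qquad\inf_{\mathbf P'\in\mathcal D_0}d_{TV}(\mathbf P,\mathbf P')\le C(R_3+R_4).$$

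*In the first bound, $\mathbf P'$ may be restricted to driftless diffusions with a positive, periodic, infinitely differentiable $\Lambda$.*

**Proof.** *See Appendix B.*

It follows that, when $R_3+R_5+R_6\to0$, no test has asymptotic power against $\mathbf P$ above its size over $\mathcal D$. This remains true when $R_4$ diverges polynomially, so that the same jumps are detected against $\mathcal D_0$.

**Remark 4 (The imitating diffusions).** Each imitating diffusion is smooth, nondegenerate, and recurrent, but these properties are not uniform in $\delta$. Its diffusion function oscillates strongly below the scale $\epsilon$, and it is close to a nearest-neighbor random walk. There is no conflict with limit theorems for a fixed model. Theorem 5 shows that, for jumps this small, evidence from the fourth moment depends on a prior bound on the diffusion function. Theorem 4 shows that imitation cannot be carried to the sixth moment.

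## 6 Jumps of arbitrary size

For $r>0$, put

$$N(r)=T\lambda(0)\mathbf P(|\xi|>r),\qquad R_j(r)=\sqrt T\,r^{1-j}\lambda(0)\big|\mathbf E[\xi^j\mathbf 1_{\{|\xi|\le r\}}]\big|,$$

and $R(r)=R_3(r)+R_5(r)+R_6(r)$. Set $w=\epsilon L^4$ and $\bar\epsilon=\epsilon L^5$.

The *combined test* rejects in two cases. The first is $\max_i|\widehat X_{i+1}-\widehat X_{i-1}|>3w$, a threshold rule like those of Bibinger et al. (2017). The second is rejection by $\phi$, applied to prices sampled at mesh $\bar\epsilon^4=L^{20}\delta$.

**Theorem 6 (General jump sizes).**

*(i) The size of the combined test over $\mathcal D$ tends to zero. Its power tends to one along any sequence in $\mathcal J$ with $N(\bar\epsilon)\to\infty$ or $R(\bar\epsilon)\ge L^{60}$.*

*(ii) Along any sequence of benchmark models with $N(\epsilon)+R(\epsilon)\to0$, the distance $d_{TV}$ to $\mathcal D$ tends to zero.*

*Both statements hold for $\mathcal D_0$, with $\phi_0$ in place of $\phi$ and $R_3(r)+R_4(r)$ in place of $R(r)$.*

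**Proof.** *See Appendix B.*

We now specialize to the two size distributions used by Bandi and Renò (2008), applying both to log variance.

**Corollary (Exponential and Gaussian jumps).** *Consider benchmark models whose jumps are exponential with mean $\varsigma$, or centered Gaussian with standard deviation $\varsigma$, where $\varsigma\le\epsilon/L^2$. Define $T^*$ as follows.*

| Jump sizes | Against $\mathcal D_0$ | Against $\mathcal D$ |
|---|---|---|
| Exponential | $\delta/(\lambda^2\varsigma^6)$ | $\delta/(\lambda^2\varsigma^6)$ |
| Gaussian | $\delta^{3/2}/(\lambda^2\varsigma^8)$ | $\delta^{5/2}/(\lambda^2\varsigma^{12})$ |

*The jumps are detected consistently if $T\ge L^CT^*$, for a sufficiently large $C$. If $T/T^*\to0$, no test has asymptotic power above its size.*

**Proof.** We have $N(\epsilon)\le CT\varsigma^{-2}e^{-\epsilon/\varsigma}\to0$. At $r=\epsilon$ and $r=\bar\epsilon$, $R_j(r)$ is of order $\sqrt T\lambda\varsigma^jr^{1-j}$, except that the odd terms vanish in the Gaussian case. Apply Theorem 6. ■

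Taking $T$ fixed and $\lambda\varsigma^2$ constant gives the sizes $\delta^{1/2}$, $\delta^{3/8}$, and $\delta^{5/16}$ quoted in the Introduction, up to logarithms.

## 7 Conclusions

Within the classes studied here, the evidence that prices carry about small volatility jumps depends on what is assumed about the diffusion function. Skewed jumps of a given shape are as detectable without a smoothness bound as with one, up to logarithms. For symmetric jumps, removing the bound moves the evidence from the fourth infinitesimal moment to the sixth.

The results have limits. The powers of $L$ are large, so our tests establish a boundary and are not calibrated for practical use. The first lower bound in Theorem 5 uses diffusion functions that are not uniformly bounded, and we have not proved it for a uniformly elliptic null. We also leave open the sharp boundary under strong mean reversion with $T\to\infty$, at a given nonzero leverage, and under microstructure noise.

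## Appendix A: Passage times of estimated spot variance

A quantity is *negligible* if it is $O(e^{-cL^2})$. An event is *overwhelmingly likely* if its complement has negligible probability. This property survives intersections of polynomially many events. Put $\omega=h/\sqrt T$, which dominates every negligible quantity.

The lemmas below hold uniformly in $\mathcal D$ and over the members of $\mathcal J_\epsilon$ with $m=0$.

**Lemma A.1.** *(i) For $z=z_s$, and in $\mathcal D$ for all $z\in[1,1/\epsilon]$, the ratios $\psi_z'/\psi_z$ and $-\varphi_z'/\varphi_z$ lie in $[cz,Cz]$. For $f=\psi_z$ and $f=\varphi_z$,*

$$|\mathcal Lf-z^2f/2|\le C\omega z^2f.$$

*(ii) For $u\in[1,1/\epsilon]$,*

$$\mathbf P_x\Big(\sup_{t'\le t}|X_{t'}-x|\ge r\Big)\le2e^{Cu^2t-cur}.$$

**Proof.** By symmetry, it suffices to treat $\psi=\psi_z$. In $\mathcal D$, the scale density $S(x)=\exp(-2\int_0^xm/\Lambda^2)$ satisfies

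$$(\psi'/S)'=z^2\psi/(\Lambda^2S).$$

On $[x-1/z,x]$, the function $S$ varies by a bounded factor and $\int\Lambda^{-2}\in[c/z,C/z]$. Since $\psi'/S$ is positive and increasing, $\psi(x)\ge c\psi'(x-1/z)/z$. Therefore

$$\psi'(x)\le C\psi'(x-1/z)+Cz\psi(x)\le Cz\psi(x).$$

This gives $\psi(x-1/z)\ge c\psi(x)$, and then $\psi'(x)\ge cz\psi(x-1/z)\ge cz\psi(x)$. Part (ii) follows by stopping $e^{-u^2t/2}\psi_u(X_t)$ and $e^{-u^2t/2}\varphi_u(X_t)$.

In $\mathcal J_\epsilon$, we have $c\zeta^2\le\Psi_x(\zeta)\le C\zeta^2$ for $|\zeta|\le1/\epsilon$. Hence $\zeta(x,z)\in[cz,Cz]$, and the supermartingales $e^{\pm uX_t-Cu^2t}$ give (ii). At the root, $|\partial_x\Psi_x|\le Cz^2/\sqrt T$, while $\partial_\zeta\Psi_x\ge cz$ by convexity. So $|\partial_x\zeta|\le Cz/\sqrt T$, and

$$\frac{\mathcal L\psi}\psi=\tfrac12\Lambda^2(\zeta^2+\partial_x\zeta)+\lambda\mathbf E\Big[e^{\int_x^{x+\xi}\zeta}-1-\zeta\xi\Big]=\frac{z^2}2+O\Big(\frac z{\sqrt T}\Big).\quad■$$

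Call block $i$ *good* if, for all $t$ in the closed block, $|X_t-X_{(i-1)\Delta}|\le w$ and $|\widehat X_i-X_t|\le w$.

**Lemma A.2 (Spot variance).** *Uniformly in $x$, the first block is good with overwhelming $\mathbf P_x$-probability.*

**Proof.** Lemma A.1(ii), with $u=1/\epsilon$, shows that $\sup_{t\le\Delta}|X_t-x|\le\epsilon L^2$ is overwhelmingly likely. Stop the stochastic integrals when this bound fails. Write the vector of returns, divided by $e^{x/2}$, as $g+e+J$, where $g$ contains the increments of $W^r$ and $J$ the return jumps. By the exponential martingale inequality and Gaussian tail bounds, the following are overwhelmingly likely:

$$\max_l|e_l|\le C\epsilon L^3\sqrt\delta,\qquad\max_l|g_l|\le L\sqrt\delta,\qquad\big|\,\|g\|^2/\Delta-1\big|\le C\epsilon L.$$

It is also overwhelmingly likely that $J$ has at most $L^2$ nonzero entries.

The Euclidean norm after deletion of the $L^2$ largest entries is a 1-Lipschitz function. Its square at $g+J$ lies between $\|g\|^2-2L^4\delta$ and $\|g\|^2$. Thus $|\widehat X_1-x|\le C\epsilon L^3$. ■

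**Lemma A.3 (Meeting).** *If $|x-x'|\le w$ and $t\ge C_0w^2$, for a suitable $C_0=C_0(K)$, the laws of $X_t$ under $\mathbf P_x$ and $\mathbf P_{x'}$ have a common part of mass at least $1/2$.*

**Proof.** Take independent copies $X$ and $X'$, and set $V=X-X'$. Let $\tau$ be the first time at which $V=0$, $|V|\ge100w$, or $|X-x|\ge1$.

For all real $u$, $\sqrt{|1+u|}\le1+u/2+u^2/4$. Hence, before $\tau$, each copy contributes at most

$$|V|^{-3/2}\Big(-\tfrac18\Lambda^2+\tfrac14\lambda\mathbf E\xi^2+\tfrac12|m||V|\Big)\le0$$

to the drift of $\sqrt{|V|}$. Localizing away from zero shows that $\sqrt{|V_{t\wedge\tau}|}$ is a supermartingale. So the exit through $|V|\ge100w$ has probability at most $1/10$.

Itô's formula for $V^2$ gives $\mathbf E\int_0^\tau\Lambda^2(X_t)dt\le Cw^2$. It follows that $\mathbf E(X_{t\wedge\tau}-x)^2\le Cw^2$ for all $t$, so the exit through $|X-x|\ge1$ has probability $o(1)$.

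Finally, let $\chi''=2\Lambda^{-2}$ with $\chi(x)=\chi'(x)=0$. This function is convex, and $\chi(u)\le C((u-x)^2+\epsilon^2)$. On $[x-1,x+1]$ it satisfies $\mathcal L\chi\ge1-C\Lambda^2$. Therefore $\mathbf E\tau\le Cw^2$. For large $C_0$, the copies meet by time $C_0w^2$ with probability at least $1/2$. Let them move together afterwards. ■

**Lemma A.4 (Factorization).** *Fix $z=z_s$, and write $\alpha=z^2/2$ and $\psi=\psi_z$. For a level $y$, let*

$$\nu(y)=\min\{i\ge1:\widehat X_i\ge y\},\qquad F_y(x)=\mathbf E_xe^{-\alpha\Delta\nu(y)}.$$

*There is a number $\beta_y\in[c,C]$ such that*

$$\big|F_y(x)-\beta_y\psi(x)/\psi(y)\big|\le C\omega\qquad\text{for all }x\le y-h/2.$$

**Proof.** Rescale so that $\psi(y)=1$, and write $F=F_y$ and $\bar\psi=\psi\wedge1$. On $[y-h,y]$, $c\le\psi\le1$. Note that $e^{-\alpha q\Delta}$ is negligible.

*Step 1: a common mean-value property.* Let $x\le y-2w$, and let $\tau^*$ be the first $i$ with $X_{i\Delta}>y-2w$. For every integer-valued stopping time $\tau\le\tau^*$,

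$$f(x)=\mathbf E_x\big[e^{-\alpha\Delta\tau}f(X_{\tau\Delta})\big]+O(\omega),\qquad f=F,\ \bar\psi.\tag{4}$$

Indeed, if the first $q$ blocks are good, then $\nu(y)>\tau\wedge q$ and $X$ stays below $y$ until time $(\tau\wedge q)\Delta$. For $F$, Eq. (4) follows from the Markov property. For $\bar\psi$, apply Itô's formula to $e^{-\alpha t}\psi(X_t)$, stopped at the earlier of $(\tau\wedge q)\Delta$ and the first passage above $y$. The stopped process is bounded, and its total drift is $O(\omega)$ by Lemma A.1.

*Step 2: a maximum principle.* For $r=0,\dots,L^2$, put $x_r=y-3w-2rwL$ and $I_r=[x_r,x_r+w]$. These intervals lie in $[y-h/2,y-2w]$. Let $g_r^-$ and $g_r^+$ be the infimum and supremum of $F/\psi$ on $I_r$. Both lie in $[0,C]$.

Take for $\tau$ the first $i\ge0$ with $X_{i\Delta}\ge x_r$. A good block cannot step over $I_r$. Eq. (4) therefore gives

$$g_r^-\psi(x)-C\omega\le F(x)\le g_r^+\psi(x)+C\omega,\qquad x\le x_r+w.\tag{5}$$

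*Step 3: contraction.* Let $d_r=g_r^+-g_r^-$, $f^-=F-g_r^-\bar\psi$, and $f^+=g_r^+\bar\psi-F$. Let $t$ be the smallest multiple of $\Delta$ above $C_0w^2$. By Lemma A.1(ii), a path started in $I_{r+1}$ is overwhelmingly likely to stay within $wL$ of its start until $t$. It then stays in $[y-h,x_r]$, where $f^\pm\ge-C\omega$ and $f^-+f^+\ge cd_r$.

Take $x,x'\in I_{r+1}$. Use Eq. (4) with $\tau=\tau^*\wedge(t/\Delta)$, and retain only the common part supplied by Lemma A.3. This gives

$$f^-(x)+f^+(x')\ge cd_r-C\omega.$$

Since $c\le\psi\le1$ at both points, the same bound holds for $f^-(x)/\psi(x)+f^+(x')/\psi(x')$. Hence $d_{r+1}\le(1-c)d_r+C\omega$, and $d_{L^2}\le C\omega$. Eq. (5) now proves the approximation, with $\beta_y=g_{L^2}^-$.

*Step 4: positivity.* Start at $x=y-h$, and let $\tau'$ be the first time at which $X\ge y+w$. Itô's formula gives $\psi(x)\le C\mathbf E_xe^{-\alpha\tau'}+C\omega$. If $\tau'\le q\Delta$ and the first $q$ blocks are good, then $\nu(y)\Delta\le\tau'+\Delta$. Thus $F(x)\ge c$, and so $\beta_y\ge c$. ■

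## Appendix B: Proofs of the theorems

**Proof of Theorem 1.** Let $S$ be the scale density, so that $S(0)=1$. The Wronskian $(\psi_z'\varphi_z-\psi_z\varphi_z')/S$ is constant in $x$. By Lemma A.1(i), it is of the order $z\psi_z\varphi_z/S$ at every point. Comparing $x=0$ with $x=\ell$ gives

$$U(z_s)-D(z_s)=\log S(\ell)+O(1).\tag{6}$$

Hence $A_2-A_1$ and $A_3-A_1$ are bounded.

For complex $z$ with $\operatorname{Re}z>0$, solve

$$f'=zSg,\qquad g'=\frac{zf}{\Lambda^2S},\qquad f(0)=g(0)=1.$$

Then $\mathcal Lf=z^2f/2$, and

$$\big(\operatorname{Re}f\bar g\big)'=\operatorname{Re}z\,\Big(S|g|^2+\frac{|f|^2}{\Lambda^2S}\Big)\ge0.$$

Consider the holomorphic function

$$E(z)=\frac{f(\ell)+S(\ell)g(\ell)}{2\sqrt{S(\ell)}}.$$

It satisfies $|E(z)|^2\ge\operatorname{Re}(f\bar g)(\ell)\ge1$. So $\log|E|$ is harmonic and nonnegative on the right half-plane. The Herglotz representation of such functions provides $c_0\ge0$ and a positive measure $\pi$ with

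$$\frac{\log|E(z)|}z=c_0+\int_{\mathbb R}\frac{\pi(dt)}{z^2+t^2},\qquad z>0.$$

The right-hand side is convex in $z^2$.

For $z=z_s$, write $f=\gamma\psi_z+(1-\gamma)\varphi_z$. The condition $f'(0)=z$ gives

$$\gamma=\frac{z-\varphi_z'(0)}{\psi_z'(0)-\varphi_z'(0)}\in[c,C].$$

Moreover, $\psi_z(\ell)\ge e^{cn}$ and $\varphi_z(\ell)\le1$. Thus $f(\ell)$ and $S(\ell)g(\ell)=f'(\ell)/z$ both lie between $c\psi_z(\ell)$ and $C\psi_z(\ell)$. Using Eq. (6),

$$\log|E(z_s)|=U(z_s)-\tfrac12\log S(\ell)+O(1)=\tfrac12\big(U(z_s)+D(z_s)\big)+O(1).$$

So $B_s$ is within $C$ of a convex function of $s$, and $2B_2-B_1-B_3\le C$. ■

**Proof of Theorem 2.** Fix $x$. For the moment, let $\theta_j$ denote $\lambda(x)\mathbf E\xi^j$. Put

$$v=\Lambda^2(x)+\theta_2,\qquad\kappa=\frac{\theta_4}{12v},\qquad\vartheta=\frac{|\theta_3|}h+\frac{|\theta_5|}{h^3}+\frac{\theta_6}{h^4}.$$

By the Cauchy–Schwarz inequality and Assumption 3,

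$$\theta_4^2\le\theta_2\theta_6\le v\theta_6/5.\tag{7}$$

For $z=\pm z_s$ and $u=z/\sqrt v$, the root satisfies $\zeta=u(1+g)^{-1/2}$, where

$$g=\kappa\zeta^2+\frac{\theta_3}{3v}\zeta+\frac{\theta_5}{60v}\zeta^3+\frac{\theta_6}{360v}\zeta^4+o(\vartheta).$$

The remainder uses $|\theta_j|\le\epsilon^{j-6}\theta_6$ for $j\ge7$ and $\epsilon/h\to0$. Both $\kappa/h^2$ and $\vartheta$ tend to zero, and $(\kappa/h^2)^2=O(\vartheta)$ by Eq. (7). Consequently

$$\kappa\zeta^2=\kappa u^2-\kappa^2u^4+o(\vartheta),\qquad g^2=\kappa^2u^4+o(\vartheta),\qquad g^3=o(\vartheta).$$

Expanding $(1+g)^{-1/2}$ gives, uniformly in $x$,

$$\zeta=u-\frac{\theta_3}{6v}u^2-\frac{\theta_4}{24v}u^3-\frac{\theta_5}{120v}u^4-\Big(\frac{\theta_6}{720v}-\frac{7\theta_4^2}{1152v^2}\Big)u^5+o\Big(\frac\vartheta h\Big).$$

By Eq. (7), the last bracket is at least $\theta_6/(5760v)$.

Integrate over $x\in[0,\ell]$. Each moment keeps its sign and varies by a factor of at most $K$. Returning to the moments at zero,

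$$A_s=a_1s+a_2s^2+o(n\vartheta),\qquad B_s=b_0-b_1s-b_2s^2+o(n\vartheta),$$

where

$$|a_1|\ge\frac{cn|\theta_3|}h,\quad|a_2|\ge\frac{cn|\theta_5|}{h^3},\quad b_1\ge\frac{cn\theta_4}{h^2},\quad b_2\ge\frac{cn\theta_6}{h^4}.$$

Therefore

$$\Gamma=|a_1+3a_2|+|2a_1+8a_2|+2b_2+o(n\vartheta)\ge cn\vartheta,$$

and $\Gamma_0\ge cn(\vartheta+\theta_4/h^2)$. Substitute $nh\ge c\sqrt TL^{-7}$ and $h=\epsilon L^8$. When $\lambda=0$, $\zeta=u$ exactly, so both quantities vanish. ■

**Proof of Theorem 3.** In $\mathcal J_\epsilon$, we may assume $m=0$. To see this, remove the drift by Girsanov's theorem. This changes $\mu$ by at most $Ce^{x/2}$ and leaves $U$ and $D$ unchanged. Since $\int_0^T(m/\Lambda)^2dt\le C$, an event of probability $P$ under the new law has probability at most $C\sqrt P$ under the original one.

We treat $\widehat U(z_s)$, the other case being symmetric. Allow trials to start only at good blocks. By Lemma A.2, this alters nothing with overwhelming probability.

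*Step 1: the estimation error.* Define

$$r_j=\frac{\beta_{y_{j+3}}\psi(y_{j+2})}{\beta_{y_{j+2}}\psi(y_{j+3})}\in[c,C].$$

A trial for cell $j$ that starts at block $i$ has $|X_{i\Delta}-y_j|\le h$. Truncation at lag $q$ has a negligible effect. Lemma A.4 thus gives

$$\mathbf E[a\mid\mathcal F_{i\Delta}]\ge c,\qquad\big|\mathbf E[b-r_ja\mid\mathcal F_{i\Delta}]\big|\le C\omega.\tag{8}$$

Whether the trial is used is known at time $i\Delta$, because earlier trials for its cell have ended. The $a$ scores used in a cell sum to at most $n+1$. By Eq. (8), the expected number of trials used in the cell is at most $Cn$.

Decompose the sum of $b-r_ja$ over these trials as $M_j+Q_j$, where $Q_j$ is the sum of the conditional means. Then

$$\mathbf E\sum_j|Q_j|/n\le Cn\omega\to0.$$

Each martingale increment in $M_j$ has square at most $C(a+\omega^2)$. A cell has at most $T/(q\Delta)\le\omega^{-2}$ trials, so the squared increments sum to at most $Cn$. Burkholder's inequality gives $\mathbf EM_j^2\le Cn$ and $\mathbf EM_j^4\le Cn^2$. In particular,

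$$\max_j|M_j|/n=o_p(1),\qquad\sum_jM_j^2/n^2=O_p(1).$$

At most one trial starts at each block, and increments whose starting blocks are at least $q$ apart are uncorrelated. Hence

$$\mathbf E\Big(\sum_j\frac{M_j}{nr_j}\Big)^2\le Cq.$$

When every quota is met,

$$\frac1{nr_j}\sum b=1+\frac{M_j+Q_j}{nr_j}+O(1/n).$$

With probability tending to one, all these numbers exceed $1/2$. A second-order expansion of the logarithm yields

$$\widehat U=-\sum_j\log r_j+O_p(\sqrt q).$$

The sum telescopes:

$$-\sum_j\log r_j=\log\frac{\psi(y_{n+2})}{\psi(y_2)}+\log\frac{\beta_{y_2}}{\beta_{y_{n+2}}}=U+O(1).$$

*Step 2: the quotas.* In $\mathcal J_\epsilon$, $X$ is now a martingale with jumps at most $\epsilon$ and variance rate in $[c,C]$. Put $G=\ell L^4$ and $H=hL^3$, so that $G/H=nL$.

Consider the time $\tau$ needed to move a distance at most $4G$ in a given direction. Stop also when $X$ has moved $\sqrt t$ in the opposite direction. Optional stopping for $X$ and $X^2$ gives $\mathbf P(\tau>t)\le CG/\sqrt t$, and so $\mathbf E(\tau\wedge T)\le CG\sqrt T$. Hence $X$ completes $L^2$ passages from $-G$ to $2G$ by time $T/2$, with probability at least $1-CL^2G/\sqrt T\ge1-C/L$.

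Fix a cell $j$. After an upcrossing of $[y_j-H,y_j+H]$, the process returns below $y_j-H$ before reaching $2G$ with probability at least $1-C/(nL)$. Each long passage therefore contains $nL$ such upcrossings with conditional probability at least $c$. It is overwhelmingly likely that, for every $j$, one of the $L^2$ passages does so.

When blocks are good, each upcrossing contains a block whose estimate lies in cell $j$. By Lemma A.1(ii), it is overwhelmingly likely that no displacement of $H/2$ occurs within $q$ blocks. Each upcrossing then contains the start of a trial for that cell.

By Eq. (8), $\mathbf E[e^{-a}\mid\mathcal F_{i\Delta}]\le1-c$. The probability that a cell has $nL$ trials whose $a$ scores sum to less than $n$ is thus at most $e^n(1-c)^{nL}$, which is negligible. All quotas are met with probability tending to one. Step 1 then gives $\mathbf P(\Omega)\to1$. ■

**Proof of Theorem 5.** We prove the first bound and then indicate the change needed for the second. We may assume that $\theta_4>0$ and that $R_3+R_5+R_6\le1$.

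*Step 1: a random walk with the same fourth moment.* Put $v=1+\lambda\mathbf E\xi^2$ and $\eta^2=\theta_4/v\le\epsilon^2$. Let $\mathcal L'$ generate the walk that jumps by $\eta$ and by $-\eta$, each at rate $v/(2\eta^2)$. Its infinitesimal moments of orders two to six are $v$, $0$, $\theta_4$, $0$, and $\theta_4^2/v\le\theta_6$.

Write $\mathcal G=\mathcal L'-\mathcal L$ and

$$\varkappa=\frac{|\theta_3|}\epsilon+\frac{|\theta_5|}{\epsilon^3}+\frac{\theta_6}{\epsilon^4}.$$

Taylor's formula gives, for any smooth function $f$ with values in a Banach space,

$$\Delta\|\mathcal Gf(0)\|\le C\varkappa\max_{j\le6}\ \sup_{|y|\le\epsilon}\epsilon^j\|f^{(j)}(y)\|.\tag{9}$$

The sample is covered by $M=\lceil T/\Delta\rceil$ blocks, and $\sqrt M\varkappa\le C(R_3+R_5+R_6)$.

*Step 2: likelihood ratios within a block.* Given a path $\mathsf x$ on $[0,\Delta]$, the returns are $\sqrt{V_l(\mathsf x)}Z_l$. Here the $Z_l$ are independent standard normal variables and $V_l(\mathsf x)=\int_{(l-1)\delta}^{l\delta}e^{\mathsf x_u}du$.

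For a complex function $e$ with $\|e\|_\infty\le1/4$, put $\varrho_l=V_l(\mathsf x+e)/V_l(\mathsf x)$ and

$$Y(e)=\prod_{l=1}^k\varrho_l^{-1/2}\exp\Big\{\Big(1-\frac1{\varrho_l}\Big)\frac{Z_l^2}2\Big\}.$$

For real $e$, this is the likelihood ratio of the returns under $\mathsf x+e$ relative to $\mathsf x$. Since $|\varrho_l-1|\le2\|e\|_\infty$, a Gaussian integral gives

$$\mathbf E|Y(e)|^2=\prod_l\big(1-|\varrho_l-1|^2\big)^{-1/2}\le e^{Ck\|e\|_\infty^2}.\tag{10}$$

This bound is uniform in $\mathsf x$.

Let $\mathsf P(x;\cdot)$ be the joint law of a block's returns and its final state under the benchmark model started at $x$. Define $\mathsf P'$ in the same way for the walk. Products of kernels concatenate the returns and integrate out the intermediate state. We use the supremum over $x$ of the total variation norm, which is submultiplicative.

For $t\in[0,\Delta]$, set

$$e(u)=y_0\Big(1-\frac u\Delta\Big)+y\Big(\mathbf 1_{\{u\ge t\}}-\frac u\Delta\Big),$$

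$$\Xi_t(y_0,y)=Y(e)\exp\Big\{\frac{(y_0+y)W_\Delta^\sigma}\Delta-\frac{(y_0+y)^2}{2\Delta}\Big\}.$$

Note that $e(\Delta)=0$. By the Cameron–Martin formula, weighting by $\Xi_t(y_0,y)$ under $\mathbf P_x$ gives the law of the returns and final state when the path starts at $x+y_0$ and receives an extra jump $y$ at time $t$.

By Eq. (10), $\Xi_t$ is holomorphic and bounded in mean square for $|y_0|,|y|<3\epsilon$. Cauchy's estimates bound its derivatives of total order $j$ by $C_j\epsilon^{-j}$ in the same norm, for $|y_0|,|y|\le\epsilon$.

Let $\mathcal G$ act on the variable $y$, at $y=0$, and define

$$\Sigma=\int_0^\Delta\mathcal G\,\Xi_t(0,\cdot)\,dt,\qquad\mathsf Q(x;\cdot)=\mathbf E_x\big[(1+\Sigma)\mathbf 1\{(\text{returns},X_\Delta)\in\cdot\}\big].$$

Then $\mathbf E\Sigma=0$, and $\mathbf E\Sigma^2\le C\varkappa^2$ by Eq. (9). The signed kernel $\mathsf Q$ has total mass one. Differentiating in $y_0$ gives

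$$\|\partial_x^j\mathsf Q\|\le C_j\epsilon^{-j}.\tag{11}$$

*Step 3: replacing one block.* We claim that

$$\|(\mathsf P'-\mathsf Q)\mathsf Q\|\le C\varkappa^2.\tag{12}$$

Take a function, bounded by one, of two blocks of returns and the final state. Integrating it against the second factor $\mathsf Q$ produces a function $g$ of the first block's returns and final state. By Eq. (11), its $j$th derivative in the state is at most $C_j\epsilon^{-j}$.

Let $F(\mathsf x)$ be the expectation of $g$ given the path $\mathsf x$. Eq. (10), Cauchy's estimates, and Leibniz's rule show that any $j$th-order derivative of $F$ in directions of the form $\mathbf 1_{[t,\Delta]}$ is at most $C_j\epsilon^{-j}$, uniformly in $\mathsf x$.

Write $\mathcal G_tF(\mathsf x)$ for $\mathcal G$ applied at zero to $y\mapsto F(\mathsf x+y\mathbf 1_{[t,\Delta]})$. Two applications of Eq. (9) give

$$\Delta^2|\mathcal G_t\mathcal G_{t'}F|\le C\varkappa^2.$$

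For $u\in[0,1]$, let $\mathbf E^u$ refer to the Lévy process with generator $(1-u)\mathcal L+u\mathcal L'$. First replace the path by its step approximation on a fine grid, so that $F$ is a smooth function of finitely many independent increments. The generators $\mathcal L$ and $\mathcal L'$ commute. Differentiation in $u$ therefore applies $\mathcal G$ to each increment in turn, weighted by the grid step. Use Taylor's formula in $u$ and refine the grid. By dominated convergence,

$$\Big|\mathbf E^1F-\mathbf E^0F-\int_0^\Delta\mathbf E^0\mathcal G_tF\,dt\Big|\le C\varkappa^2.$$

By Step 2, the left-hand side equals $|\mathsf P'g-\mathsf Qg|$. This proves Eq. (12).

*Step 4: replacing all blocks.* Under the benchmark model, the copies $\Sigma_i$ of $\Sigma$ in successive blocks are i.i.d. The kernel $\mathsf Q^j$ is obtained by weighting with $\prod_{i\le j}(1+\Sigma_i)$. This weight has mean one and variance at most $e^{Cj\varkappa^2}-1$. Hence, for $j\le M$,

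$$\|\mathsf Q^j\|\le C,\qquad\|\mathsf Q^M-\mathsf P^M\|\le C\sqrt M\varkappa.$$

By Eq. (12),

$$\big\|(\mathsf P')^M\mathsf Q-\mathsf Q^{M+1}\big\|\le\sum_{j=0}^{M-1}\big\|(\mathsf P')^j(\mathsf P'-\mathsf Q)\mathsf Q^{M-j}\big\|\le CM\varkappa^2.$$

Integrate out the last block, using the fact that $\mathsf Q$ has mass one. The laws of the observed prices under the walk and the benchmark model are then within

$$C(\sqrt M\varkappa+M\varkappa^2)\le C(R_3+R_5+R_6).$$

*Step 5: from the walk to diffusions.* Let $p_\gamma$ be the $\mathbf N(0,\gamma^2)$ density. Take $m=0$ and

$$\Lambda_\gamma^{-2}(x)=\frac\eta v\sum_{j\in\mathbb Z}p_\gamma(x-j\eta).$$

This function is positive, smooth, and $\eta$-periodic, with integral $\eta/v$ over a period. Since $\eta\le\epsilon$ and $1\le v\le5/4$, Assumption 2 holds for every $\gamma>0$.

Realize the diffusion as a Brownian motion time-changed by the inverse of $\int\mathsf l_u^x\Lambda_\gamma^{-2}(x)dx$, where $\mathsf l$ is Brownian local time. As $\gamma\to0$, this clock converges locally uniformly to $(\eta/v)\sum_j\mathsf l_u^{j\eta}$. The limiting time change is the walk of Step 1, because the local time accumulated at a site before a neighbor is reached is exponential with mean $\eta$.

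The inverse clocks converge at all but countably many times. The integrated variances therefore converge almost surely, and the conditionally Gaussian returns converge in total variation. This proves the first bound.

For the second bound, take $\mathcal L'f=vf''/2$, which defines a member of $\mathcal D_0$. Eq. (9) then holds with $\varkappa=|\theta_3|/\epsilon+\theta_4/\epsilon^2$. Steps 2 to 4 are unchanged. ■

**Proof of Theorem 6.** *(i)* The threshold rule does not reject when all blocks are good. Assumption 2 at the scale $\epsilon$ implies the same assumption at its integer multiple $\bar\epsilon$. The statement about size follows from Lemma A.2 and Theorem 4.

In $\mathcal J$, Doob's inequality gives

$$\mathbf P_x\Big(\sup_{t\le\Delta}|X_t-x|>\epsilon L^2\Big)\le CL^{-4}.$$

By the proof of Lemma A.2, each block is good with conditional probability $1-o(1)$.

Let $\tau$ be the time of the first jump larger than $\bar\epsilon$ in absolute value, and let $I$ be its block. Such jumps have intensity between $\pi/K$ and $K\pi$, where $\pi=N(\bar\epsilon)/T$. Moreover, $\pi\Delta\le C\Delta/\bar\epsilon^2\to0$.

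For $i\ge2$, consider the event that $I=i$ and that either block $i-1$ is not good or $|X_{\tau-}-X_{(i-1)\Delta}|>w$. By the compensator formula, its probability is at most

$$e^{-\pi(i-2)\Delta/K}\,K\pi\Delta\cdot o(1).$$

These bounds sum to $o(1)$. By the strong Markov property, with probability $1-o(1)$ we also have $|X_{I\Delta}-X_\tau|\le w$, and block $I+1$ is good. The probability that $\tau$ falls in $[0,\Delta]\cup[T-2\Delta,T]$ is $O(\pi\Delta)$. Outside an event of probability $o(1)$, therefore, $\tau\le T$ implies

$$|\widehat X_{I+1}-\widehat X_{I-1}|\ge\bar\epsilon-4w>3w.$$

Since $\mathbf P(\tau>T)\le e^{-N(\bar\epsilon)/K}$, this settles the case $N(\bar\epsilon)\to\infty$.

It remains to treat subsequences on which $N(\bar\epsilon)$ is bounded and $R(\bar\epsilon)\ge L^{60}$. On $\{\tau>T\}$, the law of the data is dominated by that of the model in which the large jumps are suppressed. Their compensator remains as an additional drift. By the Cauchy–Schwarz inequality, that drift is at most $C\sqrt{N(\bar\epsilon)/T}$. After enlarging $K$ and $p$, Theorem 4 applies to this model at mesh $\bar\epsilon^4$.

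*(ii)* Suppressing the jumps larger than $\epsilon$ changes the law by at most $N(\epsilon)$ in total variation. It leaves a constant drift of size at most $\sqrt{N(\epsilon)/T}$. Removing this drift costs at most $\sqrt{N(\epsilon)}$, by the Cameron–Martin formula. Now apply Theorem 5.

The same arguments give both statements for $\mathcal D_0$. ■
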